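# Bearing-Only Fermat-Weber Guidance with Biased Bearings: Critical Angles for Convergence and Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-integrator agent that follows the weighted sum of its bearings to stationary beacons approaches their Fermat-Weber point. This paper asks whether the agent still comes to rest when each bearing is distorted by its own constant rotation, of angle at most $\theta<\pi/2$. There is a critical angle, equal to $\pi/2$ in the plane, $\arccos(1/8)$ in three dimensions, and $\arccos(1/3)$ in every higher dimension. Below it, every trajectory converges to a point, for all beacons and weights and even with collisions. For every $\theta$ above it, some configurations have attracting limit cycles and some have a topological horseshoe. The case of equality in dimension $d\ge3$ is left open. We also show that compact invariant sets avoiding the beacons have Hausdorff dimension at most $(1+\sec\theta)/2$. For each positive integer $k$ below this number and $d\ge k+2$, suitable beacons approximate any $C^1$ vector field on a $k$-dimensional ball.

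## 1. Introduction

In the Fermat-Weber Location Problem (FWLP), one seeks the point with the least weighted total distance to finitely many beacons. The gradient of this cost involves only the directions of the beacons. Hence an agent with a camera and no range sensor can solve the problem by steepest descent, as shown by Trinh, Lee and Ahn [1]. Le-Phan, Nguyen, Ahn and Trinh [2] proved exponential stability of this law and treated moving beacons and double integrators. Euler-Lagrange and unicycle agents were considered in [3,4], and [4] lists measurement noise as future work.

The closest result on imperfect bearings is [2, Theorem 2]. There, each bearing is multiplied by its own, possibly time-varying, rotation with angles uniformly below $\pi/2$. For an agent starting near the Fermat-Weber point, the error is shown to be ultimately bounded. This does not say what the agent does inside the bound, even when the rotations are constant, as calibration errors are. It might stop, circle, or wander. In distance-based formation control, for instance, a constant compass mismatch produces persistent motion [5]. For linear bearing-based localization, a sufficient bound on constant errors is known, and it depends on the network geometry [6].

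Our starting point is that the Hessian of the Fermat-Weber cost has at most one small eigenvalue, a fact used algorithmically in [7]. Biases can therefore destroy the contraction of lengths long before they destroy the contraction of areas. For smooth systems, area contraction implies convergence by the theorems of Smith [8] and of Li and Muldowney [9]; see [10,11] for later developments. The bearing law is discontinuous and has an unbounded Jacobian, so this step needs a separate proof here.

The contributions, all for a single integrator with stationary beacons and constant biases, are as follows. First, we find the exact angle at which area contraction can fail and prove global convergence below it, with no assumption on collisions. Second, we show that this angle is the true threshold for convergence: every larger bound on the biases allows chaotic motion. Third, we bound the dimension of collision-free compact invariant sets in terms of the bias angle alone. In each lower dimension, arbitrary dynamics can be approximated around the exact Fermat-Weber point, provided the ambient space has two more dimensions.

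Section 2 formulates the problem. Section 3 proves convergence, and Section 4 gives the converse constructions and the dimension bound. Section 5 contains an explicit example, and Section 6 concludes.

## 2. Notations and Problem Statement

### 2.1 Notations

We work in $\mathbb R^d$, $d\ge2$, with standard basis $e_1,\dots,e_d$. The Euclidean norm and its operator norm are written $\|\cdot\|$. For a unit vector $g$, let $P_g=I-gg^\top$. The symbol $\Pi$ denotes an orthogonal projector, and $\Pi^\perp=I-\Pi$.

The agent is at $p$, and the beacons are at distinct points $p_1,\dots,p_n$ with weights $\omega_i>0$. Let
$$d_i=\|p_i-p\|,\qquad g_i=\frac{p_i-p}{d_i},\qquad f(p)=\sum_i\omega_id_i,\qquad W=\sum_i\omega_i .$$
A Fermat-Weber point is a minimizer of $f$. It is unique if the beacons are not collinear.

Throughout, $0<\theta<\pi/2$ and $\Lambda=\cos\theta$. As in [2], the admissible biases are
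$$\mathcal R_\Lambda=\{R\in SO(d):R+R^\top\succeq2\Lambda I\}.$$
These are the rotations all of whose rotation angles are at most $\theta$.

### 2.2 Problem Statement

A *$\Lambda$-configuration* consists of beacons, weights and constant biases $R_i\in\mathcal R_\Lambda$. The agent obeys
$$\dot p=F(p)=\sum_{i=1}^n\omega_iR_ig_i,\qquad\text{with}\qquad DF=-\sum_{i=1}^n\frac{\omega_i}{d_i}R_iP_{g_i}.\tag{1}$$

A *trajectory* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies (1) at almost every time at which it is not at a beacon. This includes all Filippov solutions, which exist from every initial point. Since there are finitely many beacons, $\dot p=0$ at almost every collision time.

The computation in [2, Theorem 2] gives, for every $q$ and every $p$ other than a beacon,
$$(p-q)^\top F(p)=\sum_i\omega_i(p_i-q-d_ig_i)^\top R_ig_i\le f(q)-\Lambda f(p).\tag{2}$$
Thus every trajectory is bounded, and every zero of $F$ has cost at most $\Lambda^{-1}\min f$.

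If all biases equal one rotation $R$, then $F=-R\nabla f$ and $f$ decreases along trajectories. With unequal biases it need not.

**Problem.** For which $d$ and $\Lambda$ does every trajectory of every $\Lambda$-configuration converge, and what can happen otherwise?

The threshold will be
$$\Lambda_2=0,\qquad\Lambda_3=\tfrac18,\qquad\Lambda_d=\tfrac13\quad(d\ge4).\tag{3}$$
The corresponding angles are $90^\circ$, about $82.8^\circ$, and about $70.5^\circ$.

## 3. Convergence Below the Critical Angle

### 3.1 Contraction of Volumes

An infinitesimal $k$-dimensional volume lying in $\operatorname{im}\Pi$ grows at the logarithmic rate $\operatorname{tr}(\Pi\,DF)$. By (1), it suffices to study one beacon.

**Lemma 1.** *Let $R\in\mathcal R_\Lambda$, $\|g\|=1$, $\operatorname{rank}\Pi=k\ge1$, and $T=\operatorname{tr}(\Pi RP_g)$.*

*(a) $T\ge\frac12\big((2k-1)\Lambda-1\big)$. This value is attained if $d\ge2\lfloor k/2\rfloor+2$.*

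*(b) If $g\in\operatorname{im}\Pi$, then $T\ge(k-1)\Lambda$.*

*(c) Let $d=3$ and $k=2$. If $\Lambda\ge\frac18$, then $T\ge\Lambda-\frac18$. If $\Lambda\le\frac12$, the value $\frac43(\Lambda-\frac18)$ is attained.*

**Proof.** Choose an orthonormal basis $u_1,\dots,u_k$ of $\operatorname{im}\Pi$ with $u_2,\dots,u_k\perp g$. The vector $u'=(I-2gg^\top)u_1$ has unit length, and $P_gu_1=(u_1+u')/2$. Hence
$$T=\sum_{j=2}^ku_j^\top Ru_j+\tfrac12u_1^\top Ru_1+\tfrac12u_1^\top Ru'\ge(k-1)\Lambda+\tfrac12(\Lambda-1).$$
If $g\in\operatorname{im}\Pi$, then $u'=-u_1$, which gives (b).

For equality in (a), let $R$ rotate $\lfloor k/2\rfloor+1$ mutually orthogonal planes by $\theta$ and fix their orthogonal complement. Take $u_1$ in the first plane and $u_2,\dots,u_k$ in the sum of the others. Take $g$ parallel to $u_1+R^\top u_1$. Then $u'=-R^\top u_1$, and equality holds.

For (c), choose coordinates with $\Pi=P_{e_3}$ and $g=(\sqrt{1-b^2},0,b)^\top$, where $b\in[0,1]$. Then
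$$T=R_{22}+b^2R_{11}-b\sqrt{1-b^2}\,R_{13}.$$
Represent $R$ by a unit quaternion $(q_0,q_1,q_2,q_3)$. The cosine of its angle is $c=q_0^2-q_1^2-q_2^2-q_3^2\ge\Lambda$, and
$$R_{11}=c+2q_1^2,\qquad R_{22}=c+2q_2^2,\qquad R_{13}=2(q_1q_3+q_0q_2).$$
Expanding and using $\sum q_j^2=1$ gives the identity
$$\begin{aligned}(2-b)T={}&2c-b(1-b)+\big(b\sqrt{1-b}\,q_0-(2-b)\sqrt{1+b}\,q_2\big)^2\\&+b(2-b)\big(\sqrt{1+b}\,q_1-\sqrt{1-b}\,q_3\big)^2 .\end{aligned}$$
Since $b(1-b)\le\frac14$ and $2-b\le2$, the lower bound follows. For $\Lambda\le\frac12$, both squares vanish at
$$b=\tfrac12,\quad q_0=\sqrt{\tfrac{1+\Lambda}2},\quad q_1=\tfrac12\sqrt{1-\tfrac{28}{27}q_0^2},\quad q_2=\tfrac{q_0}{3\sqrt3},\quad q_3=\sqrt3\,q_1.\tag{4}$$
There $c=\Lambda$ and $T=\frac43(\Lambda-\frac18)$. ∎

Call $(d,k,\Lambda)$ *expanding* if $T<0$ for some choice in Lemma 1. By (b), this requires $k<d$. The next statement is immediate, using (b) for $d=2$.

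**Corollary 1.** *If $\gamma=\Lambda-\Lambda_d>0$, then $\operatorname{tr}(\Pi RP_g)\ge\gamma$ for all $R\in\mathcal R_\Lambda$, all unit $g$ and all $\Pi$ of rank two. If $\Lambda<\Lambda_d$, then $(d,2,\Lambda)$ is expanding. If $\Lambda<1/(2k-1)$ and $d\ge2\lfloor k/2\rfloor+2$, then $(d,k,\Lambda)$ is expanding.*

### 3.2 Global Convergence

We handle collisions with the usual hyperboloid smoothing of distances [12]. Near a beacon, the curl and the rate of area contraction grow at the same order. This makes the following estimate uniform in the smoothing.

**Lemma 2.** *If $\gamma=\Lambda-\Lambda_d>0$, every trajectory of a $\Lambda$-configuration satisfies*
$$\int_0^t\|\dot p\|^2\le(1+2/\gamma)\,W\,\|p(t)-p(0)\|\qquad(t\ge0).$$

**Proof.** For $\varepsilon>0$, set
$$d_i^\varepsilon=\sqrt{d_i^2+\varepsilon^2},\qquad F_\varepsilon=\sum_i\omega_iR_i\frac{p_i-p}{d_i^\varepsilon},\qquad S=\sum_i\frac{\omega_i}{d_i^\varepsilon}.$$
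Then $DF_\varepsilon=-\sum_i(\omega_i/d_i^\varepsilon)R_iQ_i$, where $Q_i$ is a convex combination of $P_{g_i}$ and $I$. Let $C=DF_\varepsilon-DF_\varepsilon^\top$. For $\Pi$ of rank two we have $\operatorname{tr}(\Pi R_i)\ge2\Lambda\ge\gamma$, so Corollary 1 gives
$$\operatorname{tr}(\Pi\,DF_\varepsilon)\le-\gamma S,\qquad\|C\|\le2S .$$

Let $\phi_t$ be the flow of $F_\varepsilon$, let $\Phi_t=D\phi_t$, and let $s(t)=\int_0^tS\circ\phi_{t'}\,dt'$. Since $\|\phi_t(p)-p\|\le Wt$, we have $s(t)\to\infty$ locally uniformly in $p$. The map $\Phi_t$ multiplies areas by at most $e^{-\gamma s(t)}$. As $C$ is skew-symmetric, $|u^\top Cv|$ is at most $\|C\|$ times the area spanned by $u$ and $v$. Therefore
$$C_t=\Phi_t^\top(C\circ\phi_t)\Phi_t\qquad\text{satisfies}\qquad\|C_t\|\le2\dot s(t)e^{-\gamma s(t)}.$$
It follows that $\int_0^\tau C_t\,dt$ converges locally uniformly, as $\tau\to\infty$, to a continuous skew-symmetric matrix field $\Omega_\varepsilon$ with $\|\Omega_\varepsilon\|\le2/\gamma$. Also $C_\tau\to0$ locally uniformly, since $\dot s\le W/\varepsilon$.

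Next, we have
$$\Big(I+\int_0^\tau C_t\,dt\Big)F_\varepsilon+\nabla\int_0^\tau\|F_\varepsilon\circ\phi_t\|^2dt=\Phi_\tau^\top(F_\varepsilon\circ\phi_\tau).\tag{5}$$
Indeed, the two sides agree at $\tau=0$. Because $\Phi_\tau F_\varepsilon=F_\varepsilon\circ\phi_\tau$, both have $\tau$-derivative $\Phi_\tau^\top\big[(DF_\varepsilon+DF_\varepsilon^\top)F_\varepsilon\big]\circ\phi_\tau$.

The right side $Y$ of (5) satisfies $DY-DY^\top=C_\tau$. By Stokes' theorem, its circulation around any fixed triangle tends to zero. Thus $(I+\Omega_\varepsilon)F_\varepsilon$ has zero circulation around every triangle, and so it is the gradient of a $C^1$ function. Its norm is at most $(1+2/\gamma)W$. Along a trajectory of (1), this gives
$$\int_0^t\dot p^\top(I+\Omega_\varepsilon)F_\varepsilon\le(1+2/\gamma)W\|p(t)-p(0)\|.$$
By skew-symmetry, the integrand equals $\dot p^\top F_\varepsilon+\dot p^\top\Omega_\varepsilon(F_\varepsilon-\dot p)$. At almost every time, either $\dot p=0$ or $F_\varepsilon(p)\to\dot p$ as $\varepsilon\to0$. Dominated convergence finishes the proof. ∎

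**Theorem 1.** *Let $\Lambda>\Lambda_d$. For every $\Lambda$-configuration, every trajectory of (1) converges to a point, which is a zero of $F$ or a beacon.*

**Proof.** The trajectory is bounded, so its set $\mathcal L$ of limit points is nonempty, compact and connected. By Lemma 2, $\int_0^\infty\|\dot p\|^2<\infty$.

Let $x\in\mathcal L$ not be a beacon, and suppose that $F(x)\ne0$. Then $\|F\|$ is bounded below on a beacon-free ball of some radius $2r$ about $x$. Each time the agent comes within $r$ of $x$, it stays in this ball for a time at least $r/W$. The integral would then diverge. Hence $F(x)=0$.

Now suppose that $\mathcal L$ is not a single point. Being connected, it contains a non-isolated zero $x$ of $F$ that is not a beacon. Then $A=DF(x)$ has a unit null vector $v$. Corollary 1, applied to the planes containing $v$, shows that $u^\top Au<0$ for all nonzero $u\perp v$.

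Consequently, $v^\top p$ and $y=P_vF(p)$ are analytic coordinates near $x$. On the curve $y=0$, the analytic function $v^\top F$ has a non-isolated zero, so it vanishes identically. Thus $\|F\|\le c\|y\|$ near $x$ for some constant $c$. Since $AF=Ay$, there is a $\mu>0$ such that, in a small ball about $x$,
$$\tfrac12\tfrac d{dt}\|y\|^2=y^\top Ay+y^\top(DF(p)-A)F\le-\mu\|y\|^2 .$$
From a time $t_0$ until it leaves this ball, the agent therefore travels at most $c\|y(t_0)\|/\mu$. Choose $t_0$ with $p(t_0)$ so close to $x$ that it cannot leave. The trajectory then has finite length and converges, a contradiction. ∎

**Remark 1.** In the plane, Theorem 1 covers every constant bias allowed in [2, Theorem 2]. The limit may depend on the initial point, however small the biases are (Corollary 2).

## 4. Oscillations, Chaos and Arbitrary Dynamics

In this section, $E=\operatorname{span}(e_1,\dots,e_k)$ and $\Pi$ is the projector onto $E$.

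Let $\sigma$ be the reflection that fixes a proper subspace $U$ and negates $U^\perp$. A *mirror pair* about $U$ consists of two beacons with data $(p_i,R_i,\omega_i)$ and $(\sigma p_i,\sigma R_i\sigma,\omega_i)$, where $p_i\notin U$. A configuration made of such pairs is *symmetric about $U$*. Its field satisfies $F(\sigma p)=\sigma F(p)$ and so is tangent to $U$.

We will superpose configurations. If beacons outside the region of interest coincide, we move them slightly, together with their mirror images. This changes the field arbitrarily little in $C^1$ on that region.

### 4.1 Linear Fields from Distant Beacons

Let $\mathcal K$ be the cone of finite positive combinations of the matrices $RP_g$ with $R\in\mathcal R_\Lambda$ and $\|g\|=1$. Let $J=e_1e_2^\top-e_2e_1^\top$.

**Lemma 3.** *(a) For $M\in\mathcal K$ and $o\in\mathbb R^d$, the field $-M(p-o)$ is a limit, in $C^1$ on compact sets, of fields of $\Lambda$-configurations whose beacons all tend to infinity. If $o\in U$ and $M\sigma=\sigma M$, they can be chosen symmetric about $U$.*

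*(b) If $(d,k,\Lambda)$ is expanding, then $\Pi^\perp\in\mathcal K$. If moreover $k=2$, there is an $a\in(0,1)$ such that $\Pi^\perp-aI-\nu J\in\mathcal K$ for all small $\nu>0$.*

**Proof.** (a) Place two beacons at $o\pm hg$, each with bias $R$ and weight $h/2$. By Taylor's formula, their field tends to $-RP_g(p-o)$ as $h\to\infty$. Superpose such fields. For the last claim, average the configuration with its mirror image.

(b) The cone is invariant under orthogonal conjugation. It contains every $R\in\mathcal R_\Lambda$, because $\sum_jP_{e_j}=(d-1)I$.

Take $RP_g$ with $T=\operatorname{tr}(\Pi RP_g)<0$. Average its conjugates by the signed permutation matrices that preserve $E$. The result is
$$\frac Tk\,\Pi+\frac{\operatorname{tr}(RP_g)-T}{d-k}\,\Pi^\perp .$$
Lemma 1(b) gives $\operatorname{tr}(RP_g)>0$. So this matrix is a positive multiple of $\Pi^\perp-2aI$ for some $a\in(0,\frac12)$. Adding $2aI$ gives $\Pi^\perp\in\mathcal K$.

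For $k=2$, the matrix $R=\cos\theta\,\Pi+\Pi^\perp-\sin\theta\,J$ lies in $\mathcal R_\Lambda$, and
$$\Pi^\perp-aI-\lambda\sin\theta\,J=\lambda R+\big[\Pi^\perp-aI-\lambda(\cos\theta\,\Pi+\Pi^\perp)\big].$$
For small $\lambda>0$, the bracket is a positive combination of $I$ and $\Pi^\perp-2aI$. ∎

### 4.2 Chaos Above the Critical Angle

We first create a circular orbit of saddle type and then place one biased beacon on it. Trajectories passing close to this beacon are twisted around the orbit by an arbitrarily large angle. The beacon thus plays the role of the saddle-focus in Shilnikov's mechanism [13]. The last step of the proof is a path-crossing argument in the style of Kennedy and Yorke [14].

**Theorem 2.** *Let $d\ge3$ and $0<\Lambda<\Lambda_d$. There exist a $\Lambda$-configuration, a three-dimensional solid torus $\mathcal N$, and disjoint compact subsets $\mathcal B_+,\mathcal B_-$ of a cross-section of $\mathcal N$ with the following property. For every sequence of signs $s_0,s_1,\dots$, some trajectory circulates in $\mathcal N$ forever and meets the cross-section successively in $\mathcal B_{s_0},\mathcal B_{s_1},\dots$*

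*These trajectories stay a fixed positive distance from all beacons. The return map has a compact forward-invariant set with topological entropy at least $\log2$.*

**Proof.** *Step 1: the configuration.* Take $k=2$ and $a$ from Lemma 3. Let $w=a/4$, let $L$ be large, and let $o=-Le_2$. Place an unbiased beacon of weight $aL$ at $o$. At the origin, place a beacon of weight $w$ whose bias $R_0$ rotates the $(e_2,e_3)$-plane by $-\theta$ and fixes its orthogonal complement. By Lemma 3, we can add beacons outside the ball $\|p-o\|\le2L$ so that, on this ball,
$$F(p)=\Big(aI-\Pi^\perp+\frac JL\Big)(p-o)-aL\frac{p-o}{\|p-o\|}-wR_0\frac p{\|p\|}+\eta(p),\qquad\|\eta\|\le\frac1L.\tag{6}$$
If $d>3$, choose the added beacons symmetric about $\mathbb R^3=\operatorname{span}(e_1,e_2,e_3)$. Then $F$ is tangent to $\mathbb R^3$, and we work there.

Introduce coordinates $x\in\mathbb R/2\pi L\mathbb Z$ and $|y|,|z|\le2$ by
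$$p=o+(L+y)\big(\sin(x/L)\,e_1+\cos(x/L)\,e_2\big)+ze_3 .$$
Here $\|p-o\|=L+y+O(1/L)$. The first two terms of (6) therefore contribute $(1,ay,-z)+O(1/L)$ to $(\dot x,\dot y,\dot z)$. The third term has norm $w$.

Let $\mathcal N=\{|y|,|z|\le1\}$. For large $L$, we have $\dot x\ge\frac12$ in $\mathcal N$ away from the origin. The field points strictly outward on the faces $y=\pm1$ and strictly inward on the faces $z=\pm1$.

Write $\zeta=y+\mathrm iz$ and $r=\sqrt{x^2+|\zeta|^2}$. As $L\to\infty$, the equations converge, uniformly on compact sets not containing the origin, to
$$\dot x=1-\frac{wx}r,\qquad\dot\zeta=ay-\mathrm iz-\frac wr\,e^{-\mathrm i\theta}\zeta .\tag{7}$$

*Step 2: passing the beacon.* Consider a solution of (7) starting at $x=-1$ with $0<|\zeta|=\rho\le\rho_2:=e^{-4}$. Since $w\le\frac14$,
$$\tfrac34\le\dot x\le\tfrac54,\qquad-1-\frac wr\le\frac d{dt}\log|\zeta|\le1,\qquad\frac d{dt}\arg\zeta\ge-1+\frac{w\sin\theta}r .$$
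In particular, $d\log|\zeta|/dx\ge-\frac43-\frac1{3r}$. Using $r\ge|x|$, we get $|\zeta|\ge\rho e^{-4/3}|x|^{1/3}$ for $x<0$. Using $r\ge|\zeta|$, we then get $\int_{-1}^0dx/r<\infty$. Hence $|\zeta|$ stays bounded away from zero, and the solution misses the beacon.

The solution reaches $x=1$ within time $8/3$, with $|\zeta|\le e^3\rho\le e^{-1}$ on the way. The total change $\Delta$ of $\arg\zeta$ satisfies
$$\Delta\ge-\frac83+\frac45w\sin\theta\int_{-1}^1\frac{dx}{\sqrt{x^2+e^6\rho^2}},$$
which tends to infinity as $\rho\to0$. Fix $\rho_1\in(0,\rho_2)$ such that
$$\min_{\rho=\rho_1}\Delta>\max_{\rho=\rho_2}\Delta+3\pi.\tag{8}$$
By compactness, there is a $\delta>0$ such that all solutions with $\rho_1\le\rho\le\rho_2$ have $\delta<|\zeta|<\frac12$ throughout the passage. These bounds and (8) persist for (6) when $L$ is large.

In the section $x=-1$, define
$$\mathcal B_\pm=\{\rho_1\le|\zeta|\le\rho_2,\ |z|\le\pm y\}.$$
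A *crossing* of $\mathcal B_\pm$ is a path in it that joins $|\zeta|=\rho_1$ to $|\zeta|=\rho_2$. Along a crossing, the initial argument of $\zeta$ varies by at most $\pi/2$. By (8), the argument on arrival at $x=1$ varies by more than $2\pi$. Thus the following holds for (6).

**(P1)** Every crossing contains a point that arrives at $x=1$ with $z=0$ and $y>\delta$, and a point that arrives with $z=0$ and $y<-\delta$.

*Step 3: the rest of the lap.* For $|x|\ge1$, the last term in (7) has modulus at most $w|\zeta|$.

For $x\ge1$, each cone $|z|\le\pm y$ is forward invariant under (7). Indeed, in the cone we have $\frac d{dt}|y|\ge(a-\sqrt2w)|y|\ge\frac a2|y|$, and on its boundary $|z|$ decreases. Solutions starting at $x=1$ with $z=0$ and $\delta\le|y|\le\frac12$ therefore reach $|y|=\frac32$ in a bounded time, and $y$ keeps its sign.

Likewise, for $x\le-1$ and in reversed time, the set $|y|\le|z|$ is invariant, and $|z|$ grows there at rate at least $|z|/2$. Solutions starting at $x=-1$ with $|y|\le|z|\le1$ and $|\zeta|\ge\rho_1$ therefore reach $|z|=\frac32$ in a bounded backward time.

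Both statements concern compact sets of initial points and bounded times. So for large $L$, system (6) has two further properties.

**(P2)** A solution starting at $x=1$ with $z=0$ and $\delta\le\pm y\le\frac12$ leaves $\mathcal N$ through $y=\pm1$ before it reaches $x=2\pi L-1$.

**(P3)** A solution that stays in $\mathcal N$ from $x=1$ to $x=2\pi L-1$ ends with $|\zeta|<\rho_1$ or $|z|<|y|$.

Fix such an $L$.

*Step 4: itineraries.* Take a crossing of $\mathcal B_+$ or $\mathcal B_-$. Let $U_\pm$ be the set of its parameters whose solutions leave $\mathcal N$ through $y=\pm1$ strictly before returning to the section. These sets are disjoint, and they are open because exits are transversal. By (P1) and (P2), we may pass to a subpath parametrized by $[0,1]$ with $0\in U_-$ and $1\in U_+$.

Let $\beta=\inf U_+$ and $\alpha=\sup(U_-\cap[0,\beta])$. The interval $[\alpha,\beta]$ meets neither set, so all its points return to the section within $\mathcal N$. Since $\alpha\in\overline{U_-}$ and $\beta\in\overline{U_+}$, continuous dependence forces these two points to return with $y=-1$ and $y=1$, respectively.

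The returned path therefore joins $y=-1$ to $y=1$. By (P3), it lies in $\{|\zeta|<\rho_1\}\cup\{|z|<|y|\}$. It must enter the disc $|\zeta|<\rho_1$ in order to pass $y=0$. Hence it contains a crossing of $\mathcal B_-$ and a crossing of $\mathcal B_+$.

Given a sequence of signs, we repeat this selection and obtain nested compact parameter intervals. Any point of their intersection has the required itinerary. By Step 2, its trajectory stays a fixed distance from the origin, which is the only beacon in $\mathcal N$.

Finally, consider the points of $\mathcal B_+\cup\mathcal B_-$ whose solutions stay in $\mathcal N$ and always return to $\mathcal B_+\cup\mathcal B_-$. They form a compact set on which the return map is continuous. The itinerary map is a continuous semiconjugacy onto the full one-sided shift on two symbols. This gives the entropy bound. ∎

### 4.3 Arbitrary Dynamics Around the Fermat-Weber Point

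The horseshoe passes close to a beacon and is not claimed to attract. We now produce attracting oscillations far from all beacons. The approach of realizing Taylor polynomials on an invariant manifold is familiar from parabolic equations [15]. The difficulty here is that the weights must be positive.

Let $\mathcal S$ be the convex cone of restrictions $F|_E$, where $F$ ranges over the fields of $\Lambda$-configurations symmetric about $E$. These are smooth vector fields on $E$. A mirror pair contributes $2\omega_i\Pi R_ig_i$.

**Lemma 4.** *Let $(d,k,\Lambda)$ be expanding. Every polynomial vector field on $E$ of degree at most $m$ is the Taylor polynomial of order $m$ at $0$ of some member of $\mathcal S$.*

**Proof.** Otherwise these Taylor polynomials form a proper convex cone in a finite-dimensional space, and so they lie in a closed half-space. There is then a nonzero functional
$$\ell(X)=\sum_{j=1}^k\big(H_j(\partial)X_j\big)(0),$$
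with polynomials $H_j$, that is nonnegative on $\mathcal S$.

First, no nonzero functional of this form vanishes on all of $\mathcal S$. To see this, take a mirror pair at $x_0+e_d$ with $x_0\in E$. Let its bias rotate the $(e_j,e_d)$-plane by $\theta$ or by $-\theta$. The two resulting fields differ by a nonzero multiple of $(1+\|x-x_0\|^2)^{-1/2}e_j$. If $\ell$ vanished on $\mathcal S$, we would get $H_j(\partial)(1+\|x\|^2)^{-1/2}\equiv0$. But
$$(1+\|x\|^2)^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t}e^{-t\|x\|^2}dt$$
is a mixture of Gaussians, so its Fourier transform is a positive integrable function. Hence $H_j=0$.

Next, $\mathcal S$ is invariant under $X\mapsto Q^\top X(\lambda Q\,\cdot+x_0)$ for $Q\in O(k)$, $\lambda>0$ and $x_0\in E$. Letting $\lambda\to0$, we may replace $\ell$ by its nonzero homogeneous part of lowest order. We then average it over $O(k)$. The average is nonnegative on $\mathcal S$. It is nonzero, because $\ell$ is positive on some member of $\mathcal S$ by the previous paragraph.

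The resulting symbol $H=(H_1,\dots,H_k)$ is homogeneous and satisfies $H(Q\xi)=QH(\xi)$. Thus $H(\xi)=c\|\xi\|^{2l}\xi$ for some $c\ne0$ and some integer $l\ge0$. By translation invariance,
$$c\,\Delta_E^{\,l}\operatorname{div}X\ge0\quad\text{on }E\qquad\text{for every }X\in\mathcal S,$$
where $\Delta_E$ is the Laplacian of $E$.

All derivatives of $X$ of positive order tend to zero at infinity. A subharmonic function that tends to zero at infinity is nonpositive. Applying this $l$ times gives $(-1)^lc\operatorname{div}X\ge0$ for every $X\in\mathcal S$.

However, a mirror pair of weight $\frac12$ at a unit vector $g\notin E$ has $\operatorname{div}X(0)=-\operatorname{tr}(\Pi RP_g)$. This is negative for $R=I$ and $g=e_d$. It is positive for an expanding choice of $R$ and $g$, for which $g\notin E$ by Lemma 1(b). This is a contradiction. ∎

**Theorem 3.** *Let $(d,k,\Lambda)$ be expanding, let $X$ be a $C^1$ vector field on $E$, and let $\epsilon,K>0$. There is a $\Lambda$-configuration of non-collinear beacons such that:*

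*(i) the Fermat-Weber point is $0$, and all beacons have $\|p_i\|>2$;*

*(ii) $F$ is tangent to $E$, and $F|_E$ is within $\epsilon$ of $X$ in $C^1$ on the closed unit ball of $E$;*

*(iii) $p^\top\Pi^\perp F(p)\le-K\|\Pi^\perp p\|^2$ whenever $\|p\|\le1$.*

**Proof.** By approximation, we may assume that $X=\sum_{j=0}^mX^{(j)}$, where $X^{(j)}$ is a homogeneous polynomial field of degree $j$. By Lemma 4, choose $Y_j\in\mathcal S$ whose Taylor polynomial of order $j$ is $X^{(j)}$. The fields $\sum_j\lambda^{-j}Y_j(\lambda\,\cdot)$ belong to $\mathcal S$. As $\lambda\to0$, they converge to $X$ in $C^1$ on the unit ball, and their beacons tend to infinity.

Fix such a symmetric configuration with error less than $\epsilon/3$ and all $\|p_i\|>2$. Let $c$ be a Lipschitz constant of its field on the unit ball of $\mathbb R^d$. By Lemma 3, add distant mirror pairs whose field is within $\epsilon/3$ of $-(c+K+\epsilon)\Pi^\perp p$ in $C^1$ on that ball. After a small displacement, two of the pairs have different projections onto $E$, so the beacons are not collinear.

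It remains to position the Fermat-Weber point. By symmetry, the sum of the true bearings $v=\sum_i\omega_ig_i(0)$ lies in $E$. If $v\ne0$, let
$$g=\cos\theta\,e_d-\sin\theta\,v/\|v\|.$$
Add a mirror pair at $hg$ with weight $\|v\|/(2\sin\theta)$, whose bias is the planar rotation taking $g$ to $e_d$. Its true bearings at $0$ contribute $-v$, so now $\nabla f(0)=0$. Its biased bearings tend to $e_d$ and $-e_d$ as $h\to\infty$. For large $h$, its field therefore has $C^1$ norm less than $\epsilon/3$ on the unit ball. This proves (i) and (ii).

On the unit ball, $F(p)+(c+K+\epsilon)\Pi^\perp p$ is $(c+\epsilon)$-Lipschitz and tangent to $E$. Comparing its values at $p$ and $\Pi p$ gives (iii). ∎

**Corollary 2.** *Let $N\ge1$.*

*(a) For every $d\ge2$ and every $\Lambda\in(0,1)$, some $\Lambda$-configuration has at least $N$ asymptotically stable equilibria.*

*(b) For $d\ge3$ and $0<\Lambda<\Lambda_d$, some $\Lambda$-configuration has at least $N$ attracting limit cycles.*

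*In both cases they lie in a beacon-free ball centered at the Fermat-Weber point.*

**Proof.** By Corollary 1, Theorem 3 applies with $k=1$ in (a) and $k=2$ in (b). Choose $X$ with $N$ hyperbolic sinks, respectively $N$ hyperbolic attracting cycles, in the open unit ball. These persist under $C^1$-small perturbations. By (iii), they also attract in the directions normal to $E$. ∎

**Remark 2.** This ball is the region of initial conditions considered in [2, Theorem 2]. For $d\ge3$, the ultimate boundedness proved there thus cannot be improved to convergence under the same hypotheses, even for constant biases.

### 4.4 Dimension of Invariant Sets

We use the following theorem of Douady and Oesterlé [16], in its form for flows [8]. Let a $C^1$ vector field be defined near a compact set $\mathcal A\subset\mathbb R^d$ that is invariant in both time directions. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the symmetric part of its Jacobian. If $1\le k<d$, $s\in[0,1]$ and $\lambda_1+\dots+\lambda_k+s\lambda_{k+1}<0$ on $\mathcal A$, then $\dim_H\mathcal A\le k+s$.

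**Theorem 4.** *For every $\Lambda$-configuration, every compact invariant set $\mathcal A$ containing no beacon satisfies*
$$\dim_H\mathcal A\le\frac{1+\sec\theta}2 .$$
*For every integer $k$ with $1\le k<(1+\sec\theta)/2$ and every $d\ge k+2$, some $\Lambda$-configuration has such a set of dimension $k$.*

**Proof.** The bound is trivial unless $(1+\sec\theta)/2<d$. In that case take any $D$ strictly between these two numbers, and write $D=k+s$ with $k=\lfloor D\rfloor$. The sum $\lambda_1+\dots+\lambda_j$ is the maximum of $\operatorname{tr}(\Pi'DF)$ over orthogonal projectors $\Pi'$ of rank $j$. Apply Lemma 1(a) with ranks $k$ and $k+1$, and combine the results with weights $1-s$ and $s$:
$$\lambda_1+\dots+\lambda_k+s\lambda_{k+1}\le-\frac{(2D-1)\Lambda-1}2\sum_i\frac{\omega_i}{d_i}<0 .$$
Hence $\dim_H\mathcal A\le D$, and the bound follows.

For the second claim, $(d,k,\Lambda)$ is expanding by Corollary 1. Apply Theorem 3 to $X(x)=(1-2\|x\|^2)x$ with a small $\epsilon$. Then the unit ball of $E$ is forward invariant, and its concentric ball of radius $\frac12$ is backward invariant. The largest invariant subset of the closed unit ball of $E$ is compact and contains the smaller ball. It therefore has dimension $k$. ∎

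## 5. An Example with Four Beacons

The constructions above use very unequal weights and distances. In three dimensions, the threshold $\frac18$ already appears with four beacons of unit weight on the unit sphere.

Let $g=(\sqrt3/2,0,1/2)^\top$, let $R=R(\Lambda)$ be the rotation given by (4), and set
$$Q=\begin{bmatrix}0&-1&0\\1&0&0\\0&0&-1\end{bmatrix},\qquad p_j=Q^jg,\qquad R_j=Q^jRQ^{-j},\qquad j=1,\dots,4 .$$
The beacons are $(\pm\sqrt3/2,0,1/2)$ and $(0,\pm\sqrt3/2,-1/2)$. Since $\sum_jQ^j=0$, the origin is both the Fermat-Weber point and a zero of $F$.

With $M=RP_g$, we have $DF(0)=-\sum_jQ^jMQ^{-j}$. Since $M_{11}+M_{22}=\frac43(\Lambda-\frac18)$, its eigenvalues are
$$\tfrac83\big(\tfrac18-\Lambda\big)\pm2\mathrm i\,(M_{21}-M_{12})\qquad\text{and}\qquad-4M_{33}.$$
At $\Lambda=\frac18$,
$$R=\frac1{12}\begin{bmatrix}4&-4\sqrt5&4\sqrt3\\5\sqrt5&2&-\sqrt{15}\\\sqrt3&2\sqrt{15}&9\end{bmatrix},$$
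and the eigenvalues are $\pm\mathrm i\sqrt5$ and $-2$.

The complex pair crosses the imaginary axis with nonzero speed. By Hopf's theorem, there are nonconstant periodic orbits that shrink to the Fermat-Weber point, at parameter values tending to $\frac18$. By Theorem 1, none of these values exceeds $\frac18$.

## 6. Conclusion

With constant biases and stationary beacons, the bearing-only Fermat-Weber law always brings the agent to rest if the bias angles are below $\pi/2$ in the plane, $\arccos(1/8)$ in space, or $\arccos(1/3)$ in higher dimensions. For $d\ge3$, every larger bound admits attracting limit cycles and horseshoes. The number $(1+\sec\theta)/2$ bounds the dimension of collision-free compact invariant sets, and each positive integer $k$ below it is attained when $d\ge k+2$.

We have not decided whether all trajectories converge at $\Lambda=\Lambda_d$ for $d\ge3$, or whether chaos can be attracting just above the critical angle. The corresponding thresholds for the double-integrator laws of [2] also remain open.
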